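\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\bs{\boldsymbol}
\def\mcx{\mathcal{X}}
\def\mcy{\mathcal{Y}}
\def\mcs{\mathcal{S}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{A Short Proof of the Exact Value of the Networked Multi-Resource General Lotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defender whose resources are useful against several types of attack must decide how to divide them. Shojaeighadikolaei and Paarporn modeled this decision as a weakest-link General Lotto game with a nonnegative effectiveness matrix, positive budgets that hold in expectation, and one attacker budget per attack type. They proved upper and lower bounds on the defender's success probability, showed that the bounds agree in a case with two attack types, and left equality in general open. In this paper, we give one short argument that proves both bounds and their equality for any finite numbers of resource and attack types. After a change of units, a single derivative at the defender's best routing yields a linear inequality, and each player's guarantee then follows from the same estimate for a uniform random variable. The argument needs no inclusion--exclusion, no minimax theorem, and no earlier result on Lotto games. We also recover the closed-form value in the case with two attack types.
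\end{abstract}

\section{Introduction}

Many systems fail as soon as any one of their vulnerabilities is exploited. The defender of such a system has to cover every type of attack with limited resources, while the attacker has to get through only once. When a resource helps against several attack types, to different degrees, the defender must choose both where to send it and how to randomize its effort.

In this paper, we study the networked defense weakest-link (NDWL) game, which Shojaeighadikolaei and Paarporn~\cite{SP} introduced to describe this situation. Our aim is a simpler proof of their results. The idea is to choose the best routing of resources \emph{first}, and to measure each attack type in units of the protection that this routing gives it. In these units, the defender raises all its defenses to a common random level, and the attacker strikes one type with probability proportional to its budget. Optimality of the routing says that no rerouting increases the average protection met by this attack. That is enough to verify both strategies directly.

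The ingredients have a long history. Uniform distributions with an atom at zero solve the classical General Lotto game; see Hart~\cite{Hart}. Attacks on a single target and correlated defenses are familiar from weakest-link contests; see Kovenock and Roberson~\cite{KR} and the survey~\cite{PM}. Apart from~\cite{SP}, the closest work is that of Paarporn, Aghajan, and Marden~\cite{PAM}, who solved the game in which every defensive resource serves one attack type. The strategies we use are theirs, applied to the best routing, and belong to the classes considered in~\cite{SP}. The method of pairing a first-order optimality condition with an independent uniform multiplier comes from Bell and Cover's solution of a competitive investment game~\cite{BC}. What we add is the observation that this method settles the networked game in a few lines.

We make three contributions, all for the model recalled in Section~\ref{sec:model}. First, we give a short, self-contained proof of the upper and lower bounds of \cite[Theorems~2 and~3]{SP}. Second, the same proof shows that these bounds are always equal, which answers the question left open there. Both are in Section~\ref{sec:result}. Third, in Section~\ref{sec:two} we obtain the closed form of \cite[Theorem~4]{SP} by minimizing a function of one variable.

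\section{System Model}
\label{sec:model}

\subsection{Networked Defense Architecture}

A defender $\mcx$ holds $m$ resource types with budgets $\mathbf X=(X_1,\dots,X_m)$. An attacker $\mcy$ has $n$ attack types with budgets $\mathbf Y=(Y_1,\dots,Y_n)$. All budgets are positive. One unit of resource $j$ gives $w_{j,i}\ge0$ units of protection against attack type $i$, and we write $W=[w_{j,i}]$. An allocation $\bs x\in\R_+^{n\times m}$ thus gives type $i$ the protection
\[
d_i(\bs x):=\sum_{j=1}^m w_{j,i}x_{i,j}.
\]

A strategy $F_\mcx$ of the defender is the law of a random allocation $\bs x$ with $\E[\sum_i x_{i,j}]=X_j$ for each $j$. A strategy $F_\mcy$ of the attacker is the law of a random vector $y\in\R_+^n$ with $\E[y_i]=Y_i$ for each $i$. The players draw independently. The defender receives
\[
\pi_\mcx(F_\mcx,F_\mcy):=\Pr\big(d_i(\bs x)\ge y_i\text{ for all }i\big),
\]
and the attacker receives $\pi_\mcy:=1-\pi_\mcx$. This is the game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ of~\cite{SP}.

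\subsection*{Performance metrics and solution concept}

The defender's max-min and min-max values are
\[
\underline V:=\sup_{F_\mcx}\inf_{F_\mcy}\pi_\mcx,
\qquad
\overline V:=\inf_{F_\mcy}\sup_{F_\mcx}\pi_\mcx .
\]
Clearly $\underline V\le\overline V$. When the two agree, we call this number the \emph{equilibrium value}. We will exhibit a saddle point, so the outer extrema are attained. The value is expressed through the classical Lotto payoff function
\[
L(\alpha):=
\begin{cases}
1-\alpha/2, & 0\le\alpha\le1,\\
1/(2\alpha), & \alpha\ge1.
\end{cases}
\]
We use the conventions $a/0=\infty$ for $a>0$ and $1/\infty=0$.

\subsection{Relation to Existing Results}

Let $\mcs$ be the set of \emph{routing matrices}, that is, matrices $S=[s_{j,i}]\in\R_+^{m\times n}$ whose rows sum to one. Let $\Delta^n$ be the set of probability vectors in $\R^n$. Following~\cite{SP}, put
\begin{align*}
z_i(S)&:=\sum_{j=1}^m w_{j,i}X_js_{j,i},\\
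\alpha(S)&:=\sum_{i=1}^n\frac{Y_i}{z_i(S)},
&\alpha^\star&:=\min_{S\in\mcs}\alpha(S),\\
g(p,S)&:=\sum_{i=1}^n p_i^2\,\frac{z_i(S)}{Y_i},
&g^\star&:=\min_{p\in\Delta^n}\max_{S\in\mcs}g(p,S).
\end{align*}
The main results of~\cite{SP} are the bounds
\begin{equation}\label{eq:SP}
\overline V\le\mathrm{UB}:=L(1/g^\star),
\qquad
\underline V\ge\mathrm{LB}:=L(\alpha^\star).
\end{equation}
Each is proved there by computing the joint distribution function of a family of strategies and optimizing over its parameters. The lower bound also uses inclusion--exclusion over all nonempty sets of attack types, together with an identity from~\cite{PAM} for alternating sums of minima. A third argument, based on the minimax theorem, gives $\mathrm{UB}=\mathrm{LB}$ for the $2\times2$ matrices of Section~\ref{sec:two}. That argument can be extended to general $W$, but it would still have to be added to the two separate proofs of~\eqref{eq:SP}. The proof below uses none of these tools.

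\section{Main Result}
\label{sec:result}

We show that $\underline V$, $\overline V$, $\mathrm{LB}$, and $\mathrm{UB}$ are all equal. We begin by fixing units and one strategy for each player.

Suppose first that some column $i$ of $W$ is zero. Then the deterministic attack $y=\mathbf Y$ always wins, $\alpha^\star=\infty$, and $g^\star=0$ (take $p_i=1$). All four quantities vanish, and Theorems~\ref{thm:upper}--\ref{thm:value} below hold trivially.

From now on, then, $W$ has no zero column. The function $\alpha:\mcs\to(0,\infty]$ is continuous on a compact set and is finite at $s_{j,i}\equiv1/n$. It therefore has a minimizer $S^\star$, and every $z_i^\star:=z_i(S^\star)$ is positive.

For each $i$, divide $y_i$, $Y_i$, and column $i$ of $W$ by $z_i^\star$. This change of units preserves the budget constraints, the winner of each play, and the functions $\alpha$ and $g$. Hence we may assume in the proofs of this section that
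\begin{equation}\label{eq:units}
z_i(S^\star)=1\ \text{ for all }i,
\quad\text{so that}\quad
\alpha^\star=\sum_{i=1}^nY_i .
\end{equation}

\begin{lemma}\label{lem:foc}
Under~\eqref{eq:units}, every $S\in\mcs$ satisfies
\[
\sum_{i=1}^nY_i\,z_i(S)\le\alpha^\star .
\]
\end{lemma}

\begin{proof}
Since $\mcs$ is convex, the function
\[
t\mapsto\alpha\big((1-t)S^\star+tS\big)
=\sum_{i=1}^n\frac{Y_i}{1+t\,(z_i(S)-1)}
\]
on $[0,1)$ is smallest at $t=0$. Its right derivative there, $\alpha^\star-\sum_iY_iz_i(S)$, is thus nonnegative.
\end{proof}

Let $c:=\max\{1,\alpha^\star\}$, and let $T$ be uniform on $[0,2c]$. For $r\ge0$ we have $\Pr(T>r)\ge1-r/(2c)$. Averaging over $r$ shows that
\begin{equation}\label{eq:unif}
\Pr(T>R)\ge1-\frac{\E[R]}{2c}
\end{equation}
for every random variable $R\ge0$ independent of $T$. (This is called the uniformly randomized Markov inequality in \cite[Theorem~1.2]{RM}.) In the following strategies, each player draws its own copy of $T$, independently of all other choices.

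\begin{definition}[Best-shot attack $F_\mcy^\star$]
For each $i$, with probability $Y_i/c$ the attacker sets $y_i=T$ and all other coordinates to zero. With the remaining probability $1-\alpha^\star/c$, it sets $y=0$.
\end{definition}

\begin{definition}[Weakest-link defense $F_\mcx^\star$]
With probability $1/c$ the defender is active and sets $x_{i,j}=TX_js^\star_{j,i}$ for all $i,j$. Otherwise it sets $\bs x=0$.
\end{definition}

Both strategies meet their budgets exactly, because $\E[T]=c$.

\subsection{Upper Bound on the Defender's Success Probability}

\begin{theorem}[Upper bound]\label{thm:upper}
In every game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$, the attacker has a strategy that ensures $\pi_\mcx\le L(\alpha^\star)$ against all strategies of the defender.
\end{theorem}

\begin{proof}
Given $F_\mcx$, the numbers $s_{j,i}:=\E[x_{i,j}]/X_j$ form a routing matrix $S$ with $\E[d_i(\bs x)]=z_i(S)$. By~\eqref{eq:unif} and then Lemma~\ref{lem:foc},
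\begin{align*}
\pi_\mcy(F_\mcx,F_\mcy^\star)
&=\sum_{i=1}^n\frac{Y_i}{c}\Pr\big(T>d_i(\bs x)\big)\\
&\ge\sum_{i=1}^n\frac{Y_i}{c}\Big(1-\frac{z_i(S)}{2c}\Big)
\ge\frac{\alpha^\star}{c}\Big(1-\frac1{2c}\Big).
\end{align*}
The last expression equals $1-L(\alpha^\star)$, whether $c=1$ or $c=\alpha^\star$.
\end{proof}

\subsection{Lower Bound on the Defender's Success Probability}

\begin{theorem}[Lower bound]\label{thm:lower}
In every game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$, the defender has a strategy that ensures $\pi_\mcx\ge L(\alpha^\star)$ against all strategies of the attacker.
\end{theorem}

\begin{proof}
Under $F_\mcx^\star$, an active defender has $d_i(\bs x)=T$ for all $i$, so it wins whenever $T>\sum_iy_i$. For any $F_\mcy$, this sum has mean $\alpha^\star$. By~\eqref{eq:unif},
\[
\pi_\mcx(F_\mcx^\star,F_\mcy)
\ge\frac1c\Pr\Big(T>\sum_{i=1}^ny_i\Big)
\ge\frac1c\Big(1-\frac{\alpha^\star}{2c}\Big).
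\]
The last expression equals $L(\alpha^\star)$, whether $c=1$ or $c=\alpha^\star$.
\end{proof}

\subsection{Exact Value for Multiple Attack Types}

The two theorems already determine the value. It remains to recognize it as the quantity $\mathrm{UB}$ in~\eqref{eq:SP}.

\begin{theorem}[Exact value]\label{thm:value}
Let $m,n\ge1$, let $W\in\R_+^{m\times n}$, and let all budgets be positive. Then $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ has a saddle point, $g^\star=1/\alpha^\star$, and
\[
\mathrm{LB}=\underline V=\overline V=\mathrm{UB}=L(\alpha^\star).
\]
In particular, both bounds in~\eqref{eq:SP} hold with equality.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give a saddle point with payoff $L(\alpha^\star)$, so we only need to compute $g^\star$. For $p_i^\star:=Y_i/\alpha^\star$ and any $S\in\mcs$, Lemma~\ref{lem:foc} gives
\[
g(p^\star,S)=\frac1{(\alpha^\star)^2}\sum_{i=1}^nY_iz_i(S)\le\frac1{\alpha^\star}.
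\]
Thus $g^\star\le1/\alpha^\star$. For any $p\in\Delta^n$, the Cauchy--Schwarz inequality gives
\[
1=\Big(\sum_ip_i\Big)^2
\le\Big(\sum_iY_i\Big)\Big(\sum_i\frac{p_i^2}{Y_i}\Big)
=\alpha^\star g(p,S^\star).
\]
Thus $g^\star\ge1/\alpha^\star$.
\end{proof}

In the original units, $F_\mcx^\star$ is unchanged, and $F_\mcy^\star$ attacks type $i$ with probability $Y_i/(cz_i^\star)$ and effort $Tz_i^\star$. When $W$ has no zero column, one minimizer of $\alpha$ therefore supplies optimal strategies for both players.

\section{Equilibrium Value for Two Attack Types}
\label{sec:two}

We return to the original units and turn to the case solved in \cite[Theorem~4]{SP}. Resource~1 is a specialist that works only against attack type~1, while resource~2 works against both types.

\begin{theorem}[Closed form for two attack types]\label{thm:two}
Let all budgets be positive, and let
\[
W=\begin{bmatrix}1&0\\ w_{21}&w_{22}\end{bmatrix},
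\qquad w_{21},w_{22}>0.
\]
Put $b_i:=\sqrt{Y_i/w_{2i}}$ for $i=1,2$, and
\[
s^\star:=\max\Big\{0,\ \frac{w_{21}b_1X_2-b_2X_1}{w_{21}(b_1+b_2)X_2}\Big\}.
\]
The game $\mathrm{NDWL}(W,\mathbf X,\mathbf Y)$ has equilibrium value $L(\alpha^\star)$, with
\[
\alpha^\star=\frac{Y_1}{X_1+s^\star w_{21}X_2}+\frac{Y_2}{(1-s^\star)w_{22}X_2}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:value}, it suffices to minimize $\alpha$. Resource~1 is useless against type~2, so all of it goes to type~1. Let $s$ be the share of resource~2 sent to type~1; we may take $s<1$, since otherwise $\alpha=\infty$. Put $u:=(1-s)X_2\in(0,X_2]$ and $B:=X_2+X_1/w_{21}$. Then
\[
\alpha=\frac{Y_1}{X_1+sw_{21}X_2}+\frac{Y_2}{(1-s)w_{22}X_2}
=\frac{b_1^2}{B-u}+\frac{b_2^2}{u}.
\]
On $(0,B)$, the derivative $b_1^2/(B-u)^2-b_2^2/u^2$ has the sign of $u-u_0$, where $u_0:=b_2B/(b_1+b_2)$. The minimum is therefore at $u=\min\{u_0,X_2\}$, that is, at $s=\max\{0,1-u_0/X_2\}=s^\star$.
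\end{proof}

This $s^\star$ is the routing share found in~\cite{SP}. The formula there also truncates at $1$, which has no effect because $s^\star<1$.

\subsection*{Numerical illustration for two attack types}

Take $w_{21}=w_{22}=1$, $\mathbf X=(1,5)$, and $\mathbf Y=(4,1)$. Then $s^\star=3/5$, $(z_1^\star,z_2^\star)=(4,2)$, and $c=\alpha^\star=3/2$, so $T$ is uniform on $[0,3]$. The defender provides protection $(4T,2T)$ with probability $2/3$ and none otherwise. The attacker plays $(4T,0)$ with probability $2/3$ and $(0,2T)$ otherwise. The value is $1/3$. If instead $w_{21}=0$, Theorem~\ref{thm:value} gives the smaller value $L(21/5)=5/42$.

\section{Conclusions}

For every nonnegative effectiveness matrix and all positive budgets, the NDWL game has value $L(\alpha^\star)$, and both bounds of~\cite{SP} equal this value. The proof rests on the first-order condition at the best routing, which is the only information about the network that the attacker's guarantee requires. The same condition identifies $g^\star$ with $1/\alpha^\star$, so no exchange of minimum and maximum is needed. We have not treated the extension proposed in~\cite{SP}, in which the attacker also routes its resources through an effectiveness matrix.

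\end{document}
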